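\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\amix}{\alpha_{\mathrm{mix}}}
\newcommand{\bmix}{\beta_{\mathrm{mix}}}
\newcommand{\rmix}{\rho_{\mathrm{mix}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\scheme}{\mathcal{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\dep}{\operatorname{dep}}

\title{Volume Is Not Harmless:\\
The Conservation Law of Time-Series Validation\\
under Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

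\begin{document}

\maketitle

\begin{abstract}
A validation scheme that trains on a fraction $\alpha$ of a time series and tests on a fraction $\beta$ must use the future of its test points once $\alpha+\beta>1$. \citet{li2026} showed that under $\beta$-mixing an embargo makes this harmless, however much future data is used. We show that this cannot be extended to processes whose memory is measured by correlations or by strong mixing, and we find the law that replaces it. Let each sample take $q$ values, let correlations decay like $e^{-d/\tau}$, and put $\kappa=\frac12\tau\log q$. For hidden Markov models, validation that is leak-free for every algorithm is possible if and only if
\[
\alpha+\Bigl(1-\frac1\kappa\Bigr)_{\!+}\,\frac\beta2\ \le\ 1 .
\]
Each future training sample costs $(\kappa-1)_+$ steps of embargo. For stationary strongly mixing processes with $\kappa\ge8$, the cost lies between $\kappa-1$ and $\kappa$. If $\tau$ is unknown, the frontier is exactly $\alpha+\beta/2=1$, even for binary series. On a stationary series with coin-flip labels, a one-byte feature and all lag-$d$ correlations below $5d\,2^{-d/2}$, purged 5-fold cross-validation can report $80\%$ accuracy after a tenth of the sample has been deleted on each side of every test block.
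\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The problem}

Consider validating a learning algorithm on a time series of length $T$. Let $\alpha$ be the smallest fraction of the sample used for training in a fold, and $\beta$ the fraction tested in some fold. The impossible trinity of \citet{li2026} has two halves.
\begin{itemize}
\item \textbf{A constraint.} If training always precedes testing, then $\alpha+\beta\le1$.
\item \textbf{A way around it.} Future training data at distance $\delta$ from a test point biases a loss in $[0,1]$ by at most $\bmix(\delta)$, for every algorithm and every volume of such data.
\end{itemize}
By the second half, an embargo of a few memory lengths brings $(\alpha,\beta)$ close to $(1,1)$. Li recommends estimating the memory length from autocorrelations.

The theorem and the recommendation use different notions of memory. Suppose we know much more than autocorrelations reveal: \emph{every} function of the past is nearly uncorrelated with \emph{every} function of the future $d$ steps later. This is $\rho$-mixing, and it implies strong mixing, a standard assumption in econometrics. Does the second half of the trinity extend to these assumptions? If not, which pairs $(\alpha,\beta)$ remain available?

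It does not extend. The embargo must grow linearly with the volume of data behind it. Since the embargo is taken out of the training set, this gives a conservation law that binds all schemes, causal or not (Table~\ref{tab:laws}).

\begin{table}[ht]
\centering
\caption{Leak-free validation is possible exactly when $\alpha+\theta\beta/2\le1$. Here $q$ is the alphabet size, $\tau$ the memory length, and $\kappa=\frac12\tau\log q$.}
\label{tab:laws}
\small
\begin{tabular}{lcc}
\toprule
What is known about the process & $\theta$ & Embargo per future sample\\
\midrule
A $\beta$-mixing rate \citep{li2026} & $0$ & $0$\\
Hidden Markov & $(1-\frac1\kappa)_+$ & $(\kappa-1)_+$\\
Stationary, strongly mixing, $\kappa\ge8$ & in $[1-\frac1\kappa,\,1-\frac1{\kappa+1}]$ & in $[\kappa-1,\kappa]$\\
Stationary, strongly mixing, $\tau$ unknown & $1$ & unbounded\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

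\begin{enumerate}
\item \textbf{The conservation law} (Theorem~\ref{thm:main}). We prove the last three rows of Table~\ref{tab:laws}. The lower bounds allow any number of folds and training sets of any shape. Beyond the frontier, the reported loss can be biased by a constant.
\item \textbf{The exchange rate between volume and distance} (Theorem~\ref{thm:rate}). We bound the leak by the distances to the first, second, and all further future training points. Hidden walks on Ramanujan graphs show that the bound has the correct threshold.
\item \textbf{An example on pure noise} (Section~\ref{sec:noise}). The leak occurs with labels that no forecaster can predict. With features of $O(\log T)$ bits, it occurs for a permutation-invariant algorithm that sees no time stamps.
\end{enumerate}
Section~\ref{sec:practice} draws the practical consequences. The proofs are in Appendix~\ref{app:proofs}.

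\section{Formal framework}\label{sec:framework}

\subsection{Data and validation schemes}

We use the setting of \citet{li2026}, with label horizon zero and losses in $[0,1]$. The sample is $W_t=(X_t,Y_t)$, $t\in[T]$. An algorithm predicts $Y_t$ from $t$, $X_t$ and the time-stamped training data $(s,W_s)_{s\in R}$, where $t\notin R$. Its loss is $\ell_t$.

\begin{definition}[Validation scheme]
A scheme $\scheme$ consists of folds $(R_i,E_i)$, with $R_i\cap E_i=\varnothing$, and weights $w_i\ge0$ summing to one. It reports the average loss $\hat L$, in which $t\in E_i$ has weight $w_i/|E_i|$. Its \emph{sufficiency} is $\alpha(\scheme)=\min_i|R_i|/T$ and its \emph{coverage} is $\beta(\scheme)=|\bigcup_iE_i|/T$. It is \emph{balanced} if all covered indices receive the same total weight.
\end{definition}

The standard schemes are balanced. Some such condition is needed, since otherwise coverage could be raised by adding folds of weight zero.

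\subsection{Volume, distance, and leakage}

For a training set $R$ and a test point $t\notin R$, put
\[
P=R\cap[1,t),\qquad F=R\cap(t,T],\qquad v=\min\{|P|,|F|\},\qquad D=T-|R|.
\]
Thus $v$ is the volume on the thinner side of $t$, and $D$ is the number of samples withheld from training. The margins $\delta^-$ and $\delta^+$ are the distances from $t$ to $P$ and to $F$; the distance to an empty set is infinite.

Li's leak-free reference $\ell_t^\circ$ is the loss obtained when $W_P$, $W_t$ and $W_F$ are replaced by three independent copies. The \emph{leak} at $(R,t)$ is $|\E\ell_t-\E\ell^\circ_t|$, and Li's theorem bounds it by $\bmix(\delta^-)+\bmix(\delta^+)$. The \emph{leakage bias} of a scheme is $|\E\hat L-\E\hat L^\circ|$, where $\hat L^\circ$ is the weighted average of the references.

\subsection{The dependence structure of the process}

The strong mixing coefficient $\amix(d)$ is the supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over all $a$ and all events $A\in\sigma(W_{\le a})$, $B\in\sigma(W_{\ge a+d})$. The \emph{maximal correlation} $\rho(U,U')$ is the supremum of the correlations between square-integrable functions of $U$ and of $U'$. We set $\rmix(d)=\sup_a\rho(W_{\le a},W_{\ge a+d})$, so that $4\amix\le\rmix$.

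\begin{definition}[Two classes]
Let $W_t$ take values in an alphabet of size $q\ge2$, and let $\tau,C>0$.
\begin{itemize}
\item $\MM(q,\tau,C)$ consists of the strictly stationary processes with $\amix(d)\le Ce^{-d/\tau}$ for all $d\ge1$.
\item $\HH(q,\tau,C)$ consists of the hidden Markov models $W_t=\phi_t(Z_t)$, where $Z$ is a finite Markov chain, of any size and not necessarily homogeneous, with
\[
\prod_{s=a}^{a+d-1}\rho(Z_s,Z_{s+1})\le Ce^{-d/\tau}\qquad\text{for all }a\text{ and }d\ge1.
\]
\end{itemize}
Throughout, $\kappa=\frac12\tau\log q$, with the natural logarithm.
\end{definition}

Every process in $\HH(q,\tau,C)$ has $\rmix(d)\le Ce^{-d/\tau}$. Random emissions are included, by adjoining $W_t$ to the state. For a stationary reversible chain, $e^{-1/\tau}$ can be taken to be the second largest modulus of an eigenvalue.

\begin{definition}[Attainability]
A sequence of schemes $(\scheme_T)$ is \emph{leak-free} for $\HH(q,\tau)$ if, for each fixed $C$, its leakage bias tends to zero uniformly over $\HH(q,\tau,C)$ and over all algorithms and losses. A pair $(\alpha,\beta)\in[0,1]\times(0,1]$ is \emph{attainable} if it is the limit of $(\alpha(\scheme_T),\beta(\scheme_T))$ for a leak-free sequence of balanced schemes. The same terms apply to $\MM(q,\tau)$.
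\end{definition}

Li's bound has the same uniformity. In the class defined by $\bmix(d)\le Ce^{-d/\tau}$, it shows that every pair is attainable.

\section{The main theorem and its consequences}\label{sec:main}

\begin{theorem}[Conservation law]\label{thm:main}
Let $q\ge2$, $\tau>0$ and $\theta=(1-1/\kappa)_+$.
\begin{enumerate}
\item[(a)] (\emph{Hidden Markov models.}) A pair is attainable for $\HH(q,\tau)$ if and only if
\[
\alpha+\theta\,\frac\beta2\ \le\ 1 .
\]
\item[(b)] (\emph{Stationary processes.}) If $\kappa\ge8$, every pair attainable for $\MM(q,\tau)$ satisfies the same inequality. For every $\kappa$, all pairs with $\alpha+(1-\frac1{\kappa+1})\frac\beta2\le1$ are attainable.
\item[(c)] (\emph{Unknown memory.}) Fix $q$. A pair is attained by one sequence of schemes for all the classes $\MM(q,\tau)$, $\tau>0$, if and only if $\alpha+\beta/2\le1$. The same holds when $\tau$ is fixed and $q$ varies.
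\item[(d)] (\emph{Size of the leak.}) Let balanced schemes converge to a pair with $\alpha+\theta\beta/2>1$. For every $\varepsilon>0$ there is a $C$ such that, for all large $T$, some process in $\HH(q,\tau,C)$ and some algorithm have
\[
\E\hat L^\circ-\E\hat L\ \ge\ \Bigl(1-\frac1q\Bigr)\Bigl(1-\frac{2(1-\alpha)}{\theta\beta}\Bigr)-\varepsilon
\]
under the $0$--$1$ loss. If $\kappa\ge8$, this also holds with $\MM(q,\tau,C)$.
\end{enumerate}
\end{theorem}

Part (c) should be compared with the causal frontier $\alpha+\beta=1$. When the memory is unknown, permission to train on the future exactly doubles the coverage available at a given sufficiency $\alpha\ge\frac12$. An optimal scheme runs walk-forward at the end of the sample and its mirror image at the beginning. In (a) and (b), each fold also trains on the far end of its short side.

\subsection{The exchange rate between volume and distance}

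Theorem~\ref{thm:main} follows from a statement about single test points.

\begin{theorem}[Exchange rate]\label{thm:rate}
\leavevmode
\begin{enumerate}
\item[(a)] Let $d_1<d_2<\cdots$ be the distances from $t$ to the points of $F$. In $\HH(q,\tau,C)$,
\[
|\E\ell_t-\E\ell_t^\circ|\ \le\ \frac C2\Bigl[\sqrt q\,e^{-\delta^-/\tau}+\sum_{j=1}^{|F|}e^{(\kappa j-d_j)/\tau}\Bigr].
\]
\item[(b)] In $\MM(q,\tau,C)$,
\[
|\E\ell_t-\E\ell_t^\circ|\ \le\ \sqrt8\,C\Bigl[\sqrt q\,e^{-\delta^-/\tau}+e^{(\kappa|F|-\delta^+)/\tau}\Bigr].
\]
Both bounds also hold with past and future exchanged.
\item[(c)] Fix $\eta>0$ and $\frac2{\kappa+1}<\alpha_0<1$. Call $(R,t)$ \emph{exposed} if
\[
|R|\ge\alpha_0T\qquad\text{and}\qquad D\le(\kappa-1)v-\eta T .
\]
There are $C,c>0$ with the following property. For all large $T$ and every probability distribution $\nu$ on exposed pairs, some process in $\HH(q,\tau,C)$ and some algorithm satisfy, under the $0$--$1$ loss,
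\[
\sum_{(R,t)}\nu(R,t)\,\E\ell_t\le e^{-cT},
\qquad\text{while}\qquad
\E\ell^\circ_t\ge1-\frac1q-e^{-cT}\ \text{ at every pair.}
\]
If $\alpha_0>4/\kappa$, the process can instead be chosen in $\MM(q,\tau,C)$, with $\rmix(d)\le Ce^{-d/\tau}$.
\end{enumerate}
\end{theorem}

To see that (a) and (c) meet, let $T$ be a large fixed multiple of $v$. Consider a fold that trains on the past up to $t-\sqrt T$ and, after an embargo of $h$ steps, on the last $v$ samples. Here $d_j=h+j$. For $\kappa>1$, the leak vanishes if $h\ge(\kappa-1+\varepsilon)v$. If $h\le(\kappa-1-\varepsilon)v$, the test label can be recovered exactly. Part (b) shows that passing to general strongly mixing processes costs at most one more step per sample.

The idea behind (c) is as follows. The hidden chain is a random walk on a very large expander, and each sample is a random $q$-ary hash of its position. Expansion makes either side of the training set useless by itself. But the past identifies where the walk entered the withheld stretch, the future identifies where it left, and only one short path joins the two places. On a Ramanujan graph, correlations decay like $e^{-d/\tau}$ when the walk consumes just $2/\tau$ nats of randomness per step. The $v$ future samples carry $v\log q$ nats, which pay for $v+h$ steps as long as $h<(\kappa-1)v$.

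\begin{remark}[A threshold at $\kappa=1$]
For $\kappa<1$ the sum in (a) is $O(e^{-\delta^+/\tau})$, whatever the volume and the number of hidden states. So Li's distance-only bound does extend to $\HH(q,\tau)$ in this range. For $\kappa>1$ it does not.
\end{remark}

\section{The standard schemes on pure noise}\label{sec:noise}

Purged $k$-fold with an embargo of length $o(T)$ converges to $(\alpha,\beta)=(1-1/k,1)$. For $\kappa\ge8$ this lies beyond the frontier for every $k\ge3$. The failure persists with much longer embargoes, and with labels that are pure noise.

Call a process a \emph{coin-flip process} if it is strictly stationary, each $Y_t$ is a fair bit independent of $(X_{\le t},Y_{<t})$, and $\rmix(d)\le5d\,2^{-d/2}$ for all $d\ge1$. On such a process every algorithm has expected accuracy exactly $\frac12$, both in deployment and under any strictly causal scheme.

\begin{proposition}[Purged 5-fold]\label{prop:five}
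For $T$ divisible by $10$, there are a coin-flip process with $X_t\in[256]$ and an algorithm with the following property. For every $0\le h\le T/10$, contiguous 5-fold cross-validation with $h$ samples deleted on each side of the test block reports expected accuracy $\frac45+O(1/T)$.
\end{proposition}

This algorithm uses time stamps. They become unnecessary when the feature is slightly longer.

\begin{proposition}[No time stamps]\label{prop:blind}
Let $T$ be large and let $\nu$ be a distribution on pairs $(R,t)$ with $v\ge5T/\log_2T$. There are a coin-flip process with $X_t\in[(T+1)^2]$ and an algorithm whose $\nu$-average error probability is at most $2/T$. The algorithm sees only the unordered training samples and returns a function of the feature alone.
\end{proposition}

\begin{remark}[The leak cannot be diagnosed from the sample]\label{rem:hidden}
Both examples are built from a random table $\phi$, and averaged over $\phi$ the sample is exactly i.i.d.\ uniform. A level-$0.05$ test of independence, chosen without knowledge of $\phi$, therefore has power at most $0.1$ for at least half of the tables. All but an exponentially small fraction of the tables satisfy Proposition~\ref{prop:five}.
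\end{remark}

None of this contradicts Li's theorem. In these examples $\bmix(d)$ stays bounded away from zero up to lags proportional to $T$, although all correlations are negligible after a few dozen steps.

\section{Practical guidance}\label{sec:practice}

Our lower bounds are worst-case statements. The process depends on $T$, and the algorithm is an exhaustive search that knows the model. They do not show that everyday learners leak in this way. They determine what can be guaranteed without restricting the learner.
\begin{enumerate}
\item \textbf{A correlation time does not certify an embargo.} A short embargo needs a further argument, such as a $\beta$-mixing rate or a property of the algorithm.
\item \textbf{If only $q$ and $\tau$ are known, charge for volume.} On the thinner side of a test point, add $\kappa$ steps of embargo per training sample.
\item \textbf{If $\tau$ is unknown, train on one side of each test point.} This loses nothing in $(\alpha,\beta)$. At full coverage, two-fold cross-validation with a gap is optimal.
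\end{enumerate}

\section{Related work}\label{sec:related}

\paragraph{Validation schemes for dependent data.}
Deleting the neighbours of a test point goes back to \citet{burman1994} and \citet{racine2000}; purging and embargo are from \citet{lopez2018}. Our coordinates, our reference loss and the distinction between volume and distance are those of \citet{li2026}, the closest earlier work. Other recent guarantees for buffered splits also use $\beta$-mixing or related coefficients \citep{jiang2026,yu2026}. The lower bounds of \citet{luo2024} and \citet{nachum2026} for algorithm evaluation concern i.i.d.\ data, where the leak studied here is zero.

\paragraph{Mixing conditions.}
It is known that strong mixing does not prevent the remote past and future from jointly determining the present. \citet{bradley1986} gave a real-valued $\rho$-mixing example, and \citet{burton1996} a finite-state strongly mixing one; see \citet[Section~2.6]{bradley2005}. These examples already rule out a bound by $\amix$ at the margins alone. They do not say how much data is needed to bridge a given gap at a given alphabet size and mixing rate. That quantity decides which schemes are valid, and Theorem~\ref{thm:rate} supplies it. Part (b) of that theorem is a direct application of an inequality of \citet{bradley1983}. Parts (a) and (c), and the resulting frontiers, are to our knowledge new.

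\paragraph{Expanders and codes.}
Our decoding analysis follows the classical one for random trellis codes \citep{viterbi1967}. Using a walk on an expander of large girth as a hash is an idea of \citet{zemor1991} and \citet{charles2009}. The spectral computation in Lemma~\ref{lem:walk} is standard \citep[see][]{lubetzky2016}, as is the splitting of a transition operator into its mean and a remainder in Lemma~\ref{lem:hmm}. We use the graphs of \citet{morgenstern1994}, and obtain stationarity from the finitely dependent processes of \citet{holroyd2016}.

\section{Conclusion}

The harmlessness of distant future data depends on memory being measured in total variation. When memory is measured by correlations, every future sample has a price in distance, and sufficiency and coverage compete again. We found the price exactly for hidden Markov models, and within one step for stationary strongly mixing processes with $\kappa\ge8$. We do not know where in $[\kappa-1,\kappa]$ the stationary price lies. We have also not determined the frontier for stationary processes with $\kappa<8$, or for hidden chains required to be homogeneous.

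\appendix

\section{Proofs}\label{app:proofs}

The letter $K$ denotes constants that do not depend on $T$, $R$ or $t$.

\subsection{Theorem \ref{thm:rate}(a)--(b)}

Write $\dep(U,U')$ for the total variation distance between the law of $(U,U')$ and the product of its marginals. By the triangle inequality, as in \citet{li2026},
\begin{equation}\label{eq:split}
|\E\ell_t-\E\ell_t^\circ|\ \le\ \dep(W_P,W_t)+\dep\bigl((W_P,W_t),W_F\bigr).
\end{equation}

\begin{lemma}\label{lem:hmm}
In $\HH(q,\tau,C)$, for $t_0<t_1<\dots<t_n$,
\[
\dep\bigl(Z_{\le t_0},(W_{t_1},\dots,W_{t_n})\bigr)\le\frac C2\sum_{j=1}^nq^{j/2}e^{-(t_j-t_0)/\tau}.
\]
\end{lemma}

\begin{proof}
Let $\mathsf T_j$ be conditional expectation from $L^2(Z_{t_j})$ to $L^2(Z_{t_{j-1}})$, and put $\mathsf Q_jf=\mathsf T_jf-\E f$. By the Markov property, $\|\mathsf Q_j\|\le\prod_{s=t_{j-1}}^{t_j-1}\rho(Z_s,Z_{s+1})$. For a word $w\in[q]^n$, let $\mathsf D_j$ be multiplication by the indicator of $W_{t_j}=w_j$, and let $p_j(w)=\Prob(W_{t_i}=w_i\text{ for all }i>j)$.

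The conditional probability of $w$ given $Z_{\le t_0}$ is $\mathsf T_1\mathsf D_1\cdots\mathsf T_n\mathsf D_n1$. Substitute $\mathsf T_j=\E+\mathsf Q_j$ and group the terms by the leftmost occurrence of $\E$. This gives
\[
\mathsf T_1\mathsf D_1\cdots\mathsf T_n\mathsf D_n1-p_0(w)=\sum_{j=1}^np_j(w)\,\mathsf Q_1\mathsf D_1\cdots\mathsf Q_j\mathsf D_j1 .
\]
The quantity to be bounded is half the sum over $w$ of the $L^1$ norm of the left side. In the $j$th term on the right, $p_j(w)$ sums to one over $w_{j+1},\dots,w_n$. Since $\sum_{w_i}\|\mathsf D_if\|_2^2=\|f\|_2^2$, summing in turn over $w_1,\dots,w_j$ gives
\[
\sum_{w_1,\dots,w_j}\|\mathsf Q_1\mathsf D_1\cdots\mathsf Q_j\mathsf D_j1\|_2^2\le\prod_{i\le j}\|\mathsf Q_i\|^2\le C^2e^{-2(t_j-t_0)/\tau}.
\]
Cauchy--Schwarz over these $q^j$ words finishes the proof.
\end{proof}

\begin{lemma}[\citealp{bradley1983}]\label{lem:alpha}
Let $U$ take at most $n$ values, and suppose that $|\Prob(A\cap B)-\Prob(A)\Prob(B)|\le a$ for all $A\in\sigma(U)$ and $B\in\sigma(U')$. Then $\dep(U,U')\le\sqrt{8n}\,a$.
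\end{lemma}

\begin{proof}
Put $f_u=\Prob(U=u\mid U')-\Prob(U=u)$, so that $\dep(U,U')=\frac12\E\sum_u|f_u|$. For any signs $\epsilon_u$, the sum $\sum_u\epsilon_uf_u=2\sum_{\epsilon_u=1}f_u$ has $L^1$ norm at most $4a$. For random signs, Cauchy--Schwarz and Khintchine's inequality give $\sum_u|f_u|\le\sqrt{2n}\,\E_\epsilon|\sum_u\epsilon_uf_u|$. Take expectations.
\end{proof}

Apply the relevant lemma to both terms of \eqref{eq:split}, first to the single symbol $W_t$ and then to $W_F$. Since $q^{j/2}=e^{\kappa j/\tau}$, this proves (a) and (b). Both classes are invariant under time reversal, which gives the mirror images. \qed

\subsection{The expander walk}\label{app:walk}

We use Theorem~5.13 of \citet{morgenstern1994} over the field of two elements. For every large even $n$, it gives a connected $3$-regular graph on $8^n-2^n$ vertices whose adjacency eigenvalues other than $3$ lie in $[-2\sqrt2,2\sqrt2]$. The girth is at least $\frac23\log_2(8^n-2^n)$, and hence at least $2n$.

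Let $V$ be the set of directed edges and $N=|V|$, so that $8^n\le N\le3\cdot8^n$. Each directed edge has two non-backtracking successors and two predecessors. By K\H{o}nig's theorem, there are permutations $\sigma_0,\sigma_1$ of $V$ such that $\sigma_0e$ and $\sigma_1e$ are the two successors of $e$. For a word $u\in\{0,1\}^m$, let $\sigma_u$ be the corresponding composition. Put $\mathsf Pg(e)=\frac12(g(\sigma_0e)+g(\sigma_1e))$.

\begin{lemma}\label{lem:walk}
On mean-zero functions, $\mathsf P^m$ has $L^2$ operator norm at most $3m\,2^{-m/2}$ for $m\ge1$.
\end{lemma}

\begin{proof}
Let $\mathsf B=2\mathsf P$ and let $\mathsf A$ be the adjacency matrix. For a function $f$ on vertices, let $f^+(e)$ and $f^-(e)$ be its values at the head and tail of $e$. Then
\[
\mathsf Bf^-=2f^+,\qquad \mathsf Bf^+=(\mathsf Af)^+-f^-,\qquad
\langle f^\pm,g^\pm\rangle=3\langle f,g\rangle,\qquad\langle f^+,g^-\rangle=\langle\mathsf Af,g\rangle .
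\]
As $f$ runs through an orthogonal eigenbasis of $\mathsf A$, the spaces $\operatorname{span}(f^+,f^-)$ are therefore invariant and mutually orthogonal. The eigenvalue $3$ gives the constants. A function $g$ orthogonal to all these spaces sums to zero over the edges entering, and over those leaving, each vertex. So $\mathsf Bg(e)=-g(\bar e)$, where $\bar e$ is the reversed edge, and $\mathsf B$ maps this complement isometrically to itself.

On the space belonging to an eigenvalue $\mu\ne3$ we have $\mathsf B^2-\mu\mathsf B+2=0$. The roots $x,x'$ of this polynomial have modulus $\sqrt2$. By induction, $\mathsf B^m=a_m\mathsf B-2a_{m-1}$, where $a_m=\sum_{i<m}x^i(x')^{m-1-i}$. Since $|a_m|\le m2^{(m-1)/2}$ and $\|\mathsf B\|\le2$, the norm of $\mathsf B^m$ there is at most $3m\,2^{m/2}$.
\end{proof}

Both constructions below use the following parameters. Choose $\kappa'\in(1,\kappa)$ with $\kappa-\kappa'\le\eta/2$. Take it so close to $\kappa$ that $(\kappa'+1)\alpha_0>2$ and, in the stationary case, $\kappa'\alpha_0>4$. Every exposed pair then satisfies
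\begin{equation}\label{eq:exposed}
D-(\kappa'-1)v\le-\eta T/2 .
\end{equation}
Put $\gamma=(\log q)/\kappa'$, so that $\gamma>2/\tau$. For a large fixed $m$ and $L=\lceil(m+1)(\log2)/\gamma\rceil\ge2$, we have
\begin{equation}\label{eq:param}
2^{m+1}\le e^{\gamma L},\qquad 3m\,2^{-m/2}\le e^{-(L+1)/\tau}.
\end{equation}
Finally, every interval $I\subseteq[T]$ has $|I|\le D+|R\cap I|$, and so
\begin{equation}\label{eq:interval}
e^{\gamma|I|}q^{-|R\cap I|}\le e^{\gamma(D-(\kappa'-1)|R\cap I|)}.
\end{equation}

\subsection{Theorem \ref{thm:rate}(c): hidden Markov models}\label{app:hmm}

\emph{The process.} Fix $\epsilon>0$ with $(\kappa'+1)\alpha_0>2+\epsilon$. Choose the graph so that $N$ is within a constant factor of $e^{\gamma(1-\alpha_0+\epsilon)T}$. Given permutations $\pi_s$ of $V$ and tables $\phi_s:V\to[q]$, let $Z_1$ be uniform on $V$ and set
\[
Z_{s+1}=\begin{cases}\sigma_{u_s}\pi_sZ_s&\text{if }L\text{ divides }s,\\ Z_s&\text{otherwise,}\end{cases}
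\qquad Y_s=W_s=\phi_s(Z_s).
\]
The $u_s$ are independent uniform words in $\{0,1\}^m$, and there are no features. Each $Z_s$ is uniform. By Lemma~\ref{lem:walk} and \eqref{eq:param}, $\rho(Z_s,Z_{s+1})\le e^{-L/\tau}$ when $L$ divides $s$. Hence the process lies in $\HH(q,\tau,e^{L/\tau})$ for all $\pi$ and $\phi$.

\emph{The algorithm.} Take the first possible trajectory $(z_s)_{s\in[T]}$, in a fixed order, that is \emph{consistent}, meaning $\phi_s(z_s)=W_s$ for all $s\in R$. Predict $\phi_t(z_t)$. On inputs with no consistent trajectory, predict a constant.

\emph{The error.} Draw all $\pi_s$ and $\phi_s$ independently and uniformly, and condition on $Z_1$ and the true words. Suppose $z_t\ne Z_t$, and let $I=[a,b]$ be the maximal interval containing $t$ on which $z_s\ne Z_s$. Given $\pi$, a piece $(z_s)_{s\in I}$ of this kind is consistent with probability $q^{-|R\cap I|}$. By \eqref{eq:param}, there are at most $Ke^{\gamma|I|}$ choices for the words $u'_s$ that $z$ uses at times in $[a-1,b]$. We distinguish three cases.
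\begin{enumerate}
\item[(i)] \emph{$a>1$ and $b<T$.} The words determine the piece from $z_{a-1}=Z_{a-1}$. Merging at time $b+1$ requires that $L$ divide $b$ and that $\sigma_{u'_b}\pi_bz_b=\sigma_{u_b}\pi_bZ_b$. For fixed words, the pair $(z_b,Z_b)$ is independent of $\pi_b$. Since its entries differ, merging has probability at most $1/(N-1)$. By \eqref{eq:interval}, the expected number of consistent pieces is at most $Ke^{\gamma D}/N$.
\item[(ii)] \emph{$I$ contains exactly one end of $[T]$.} The words determine the piece from $Z_{a-1}$ or, as the moves are permutations, from $Z_{b+1}$. The interval contains $P$ or $F$. By \eqref{eq:interval}, the expected number is at most $Ke^{\gamma(D-(\kappa'-1)v)}$.
\item[(iii)] \emph{$I=[T]$.} There are $N$ initial states, so the expected number is at most $KNe^{\gamma(T-\kappa'|R|)}$.
\end{enumerate}
At an exposed pair, \eqref{eq:exposed} and a sum over $I$ bound the error probability by
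\[
KT^2\bigl[e^{-\gamma\epsilon T}+e^{-\gamma\eta T/2}+e^{-\gamma((\kappa'+1)\alpha_0-2-\epsilon)T}\bigr]\le e^{-2cT},
\]
for a small $c>0$ and all large $T$.

\emph{Fixing the tables.} By Markov's inequality, the $\nu$-average error is at most $e^{-cT}$ with probability $1-o(1)$ over $(\pi,\phi)$. As a function of $\phi$, each marginal probability $\Prob(W_t=w)$ has mean $1/q$ and variance at most $1/N$. By Chebyshev's inequality, all of them are at most $1/q+N^{-1/4}$, except with probability $TqN^{-1/2}=o(1)$. Fix $(\pi,\phi)$ with both properties. In the reference experiment the prediction is independent of the label, so $\E\ell_t^\circ\ge1-1/q-N^{-1/4}$. Decreasing $c$ if necessary completes the proof. \qed

\subsection{Theorem \ref{thm:rate}(c): stationary processes}\label{app:stat}

The preceding process depends on time through its period, its permutations and its tables. We replace the period by a random clock, and use girth to dispense with the other two.

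\emph{The process.} \citet{holroyd2016} proved that every non-lattice shift of finite type, and in particular every irreducible aperiodic one, supports a stationary finitely dependent process. Finite dependence means that, for some $k$, any two sets of coordinates at distance more than $k$ are independent. Since $L$ and $L+1$ are coprime, there is thus a stationary finitely dependent random set of \emph{ticks} in $\mathbb Z$ whose consecutive gaps all equal $L$ or $L+1$. This clock does not depend on $T$. Let $p_s\in\{0,\dots,L\}$ be the time since the last tick at or before $s$.

Let the words $u_s$ be as before, and let $S_0$ be uniform on $V$, with the clock, the words and $S_0$ independent. If $s+1$ is not a tick, put $S_{s+1}=S_s$. If it is a tick ending a gap of length $L+y$, where $y\in\{0,1\}$, put
\[
S_{s+1}=\sigma_{u_s}\sigma_yS_s .
\]
The first step of each move thus records the clock. The moves are invertible, so this defines $S_s$ for all $s\in\mathbb Z$. Each $S_s$ is uniform and independent of the clock and the words. Hence $Z_s=(S_s,p_s)$ is strictly stationary. Set $Y_s=W_s=\phi(Z_s)$ for a single table $\phi:V\times\{0,\dots,L\}\to[q]$.

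A \emph{trajectory} is a sequence of $T$ states in which every transition has the form $(e,p)\to(e,p+1)$ or $(e,L-1+y)\to(\sigma_u\sigma_ye,0)$. It traces a non-backtracking walk with at most $n_0=(m+1)(T/L+1)+1$ edges. Choose the graph with the least even $n>n_0$. Its girth exceeds $2n_0$, so the union of the walks of any two trajectories is a forest. By \eqref{eq:param}, $N\le Ke^{3\gamma T}$.

\emph{Mixing.} Let $f$ and $g$ be unit-variance functions of $Z_{\le0}$ and $Z_{\ge d}$. Given the clock, $S$ is a Markov chain with uniform marginals that makes at least $\lfloor d/(L+1)\rfloor$ moves between times $0$ and $d$. The operator of a move is $\mathsf P^m$ composed with a permutation. By Lemma~\ref{lem:walk}, \eqref{eq:param} and Cauchy--Schwarz,
\[
\E\bigl|\operatorname{Cov}(f,g\mid\text{clock})\bigr|\le e^{(L+1-d)/\tau}.
\]
The conditional means of $f$ and $g$ are functions of $p_{\le0}$ and $p_{\ge d}$, which are independent once $d>k+L$. Therefore $\rmix(d)\le Ce^{-d/\tau}$ for all $d$, with $C$ independent of $T$ and $\phi$.

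\begin{lemma}[Overlaps]\label{lem:overlap}
A trajectory visits no state twice. For two trajectories $z,z'$, the set $\{(s,s'):z_s=z'_{s'}\}$ has the form $\{(s,s+j):s\in J\}$ for an integer $j$ and a possibly empty interval $J$. If $z_s\ne z'_s$ for all $s$ in a set $A$, then for a uniformly random table,
\[
\Prob\bigl(\phi(z_s)=\phi(z'_s)\text{ for all }s\in A\bigr)=q^{-|A|}.
\]
\end{lemma}

\begin{proof}
A non-backtracking walk in a forest repeats no edge, and the coordinate $p$ increases while the edge stays fixed. This gives the first claim.

For the second, it suffices to show that any two common states occur in the same order in $z$ and $z'$, with the same states between them. This is clear if they have the same edge. Otherwise, two distinct directed edges of a forest are joined by at most one non-backtracking walk, and in at most one order. That walk determines its letters. Read in groups of $m+1$, the letters determine each pair $(y,u)$, and so all the intermediate states.

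For the third, examine the times of $A$ in increasing order. If $j\ge0$ or $J$ is empty, then $z_s$ differs from $z'_s$ and from all earlier states of both trajectories. If $j<0$, the same holds with $z$ and $z'$ exchanged. So each equation involves a fresh entry of $\phi$ and has conditional probability $1/q$.
\end{proof}

\emph{The error.} Use the algorithm of Appendix~\ref{app:hmm}. Draw $\phi$ uniformly, condition on the true trajectory, and define $I$ as before. By Lemma~\ref{lem:overlap}, case (i) cannot occur, and each piece is consistent with probability $q^{-|R\cap I|}$. A piece is determined by the state before it, or the state after it, together with its pairs $(y,u)$. By \eqref{eq:param} there are at most $Ke^{\gamma|I|}$ choices for these pairs. So case (ii) is unchanged, and in case (iii) there are at most $Ke^{4\gamma T}$ trajectories. The error probability is therefore at most
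\begin{equation}\label{eq:stat}
KT\bigl[e^{\gamma(D-(\kappa'-1)v)}+e^{\gamma(4T-\kappa'|R|)}\bigr].
\end{equation}
This is exponentially small at exposed pairs, by \eqref{eq:exposed} and $\kappa'\alpha_0>4$. Every atom of $Z_t$ has mass at most $1/N$, and $N$ is exponential in $T$, so $\phi$ can be fixed as in Appendix~\ref{app:hmm}. \qed

\subsection{Theorem \ref{thm:main}}

\emph{Attainability.} Let $\vartheta\in[0,1]$ and $h=\lceil\sqrt T\rceil$. Test each of the first and last $\lfloor\beta T/2\rfloor$ indices in a fold of its own, with equal weights. For a test point $t=T-x$ in the last group, train on
\[
[1,t-h]\ \cup\ [t+\lceil\vartheta x\rceil+h,\,T].
\]
Treat the first group symmetrically. A fold withholds at most $\vartheta\beta T/2+2h$ samples, so the sufficiency is at least $1-\vartheta\beta/2-o(1)$. In the last group,
\[
\delta^-=h,\qquad |F|\le(1-\vartheta)x,\qquad\delta^+\ge\vartheta x+h .
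\]
For (a), take $\vartheta=\theta$. Then $\delta^+\ge(\kappa-1)_+|F|+h$. Since $d_j\ge\delta^++j-1$, we get $\kappa j-d_j\le1-h$, and Theorem~\ref{thm:rate}(a) bounds every leak by $KTe^{-h/\tau}$. For (b), take $\vartheta=\kappa/(\kappa+1)$. Then $\delta^+\ge\kappa|F|+h$, and Theorem~\ref{thm:rate}(b) gives $Ke^{-h/\tau}$. For (c), take $\vartheta=1$. Then $F$ is empty, and the last bound holds for all $q$ and $\tau$. Smaller values of $\alpha$ are reached by discarding training samples, which does not increase these bounds.

\emph{Part (d).} The hypothesis forces $\kappa>1$ and
\[
\alpha>1-\frac\theta2=\frac{\kappa+1}{2\kappa}\ge\max\Bigl\{\frac2{\kappa+1},\frac12\Bigr\}.
\]
In particular $\alpha>4/\kappa$ when $\kappa\ge8$. So Theorem~\ref{thm:rate}(c) applies with any $\eta>0$ and any $\alpha_0<\alpha$ close enough to $\alpha$. For large $T$, every fold has $D\le(1-\alpha_0)T$.

Put $x(t)=\min\{t-1,T-t\}$, and call $t$ \emph{deep} if
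\[
(\kappa-1)\,x(t)\ge\bigl(\kappa(1-\alpha_0)+\eta\bigr)T .
\]
Since $v\ge x(t)-D$, a deep point is exposed in every fold that tests it. At most $2(1-\alpha_0+\eta/\kappa)T/\theta+2$ indices are not deep. By balance, the deep test points have total weight at least
\[
1-\frac{2(1-\alpha_0+\eta/\kappa)}{\theta\beta}-o(1).
\]
Let $\nu$ be the weights of the scheme, restricted to deep points and normalized. Use the process and algorithm of Theorem~\ref{thm:rate}(c), but predict a constant at points that are not deep, so that $\E\ell_t=\E\ell_t^\circ$ there. Then $\E\hat L^\circ-\E\hat L$ is at least the deep weight times $1-1/q-o(1)$. Taking $\alpha_0$ close to $\alpha$ and $\eta$ small proves (d).

\emph{Necessity.} In (a) and (b) it follows from (d). In (c), apply (b) and let $\kappa\to\infty$. \qed

\subsection{Propositions \ref{prop:five} and \ref{prop:blind} (pure noise)}

Take the graph with the least even $n>T+1$, so that $N\le K8^T$. Let the $Y_s$ be independent fair bits, let $S_0$ be uniform on $V$ and independent of them, and set
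\[
S_{s+1}=\sigma_{Y_s}S_s,\qquad X_s=\phi(S_s)\qquad(s\in\mathbb Z).
\]
This process is stationary. Each $S_t$ is independent of all the labels, so $Y_t$ is independent of $(S_t,Y_{<t})$, which determines $X_{\le t}$. The past $W_{\le0}$ is a function of $S_{\le1}$, and $W_{\ge d}$ is a function of $S_{\ge d}$. Lemma~\ref{lem:walk} with $m=d-1$ gives $\rmix(d)\le5d\,2^{-d/2}$, the case $d=1$ being trivial. So we have a coin-flip process for every $\phi$.

Trajectories are now non-backtracking walks with $T+1$ edges. Any two of them span a forest, so Lemma~\ref{lem:overlap} holds with the same proof. In particular the states $S_1,\dots,S_T$ are distinct, so the sample is i.i.d.\ uniform after averaging over $\phi$. With Markov's inequality, this gives the statement about tests in Remark~\ref{rem:hidden}.

\emph{Proposition~\ref{prop:five}.} Take the first trajectory $z$ with $\phi(z_s)=X_s$ for all $s\in R$, and predict the letter leading from $z_t$ to $z_{t+1}$. If the prediction is wrong, then $z$ and $S$ differ at $t$ or $t+1$. By Lemma~\ref{lem:overlap}, they then differ on an initial interval containing $P$ or a final interval containing $F$. The count leading to \eqref{eq:stat}, with $\gamma=\log2$ and $\kappa'=8$, bounds the error probability for a random table by
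\[
KT\bigl[2^{D-7v}+2^{4T-8|R|}\bigr].
\]
In the three middle folds we have $D\le0.4T$, $v\ge0.1T$ and $|R|\ge0.6T$, so this is at most $KT2^{-0.3T}$. There are at most $T^2$ choices of $(h,t)$. By Markov's inequality, all but an exponentially small fraction of the tables make all these error probabilities exponentially small.

The last fold is causal and has expected accuracy $\frac12$. In the first fold $P$ is empty and $\E\ell_t^\circ=\frac12$. Lemma~\ref{lem:alpha} with $U=W_t$ bounds the leak by $K\amix(\delta^+)$, whose sum over the test block is bounded. The expected accuracy is thus $\frac35+\frac25\cdot\frac12+O(1/T)$. \qed

\emph{Proposition~\ref{prop:blind}.} Say that a trajectory $z$ \emph{covers} the training set if every training feature lies in $\{\phi(z_s):s\le T+1\}$. The algorithm takes the first such $z$. At a feature value $x$, it finds the first $s\le T$ with $\phi(z_s)=x$ and predicts the letter leading from $z_s$ to $z_{s+1}$. If there is no such $z$ or $s$, it predicts $0$.

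Condition on the true trajectory and draw $\phi$ uniformly. Suppose $z$ does not visit both $S_t$ and $S_{t+1}$. By Lemma~\ref{lem:overlap}, it misses all the states $S_s$ with $s\in P$, or all those with $s\in F$. The features of these states are independent and uniform given the values of $\phi$ on $z$. So $z$ covers with probability at most $(T+1)^{-v}$. There are at most $K16^T$ trajectories. Hence, except with probability $K16^T(T+1)^{-v}\le K2^{-T}$, the selected trajectory visits $S_t$ and $S_{t+1}$, necessarily consecutively.

It remains to exclude a second state with feature $X_t$ on the selected trajectory. Let $z^*$ be the first trajectory that covers the training set using only its states other than $S_t$. It exists, because the true trajectory qualifies, and it does not depend on $\phi(S_t)$. Except with probability $1/(T+1)$, no state of $z^*$ other than $S_t$ has the value $\phi(S_t)$. In that case $\phi(S_t)$ is not a training feature, so the two notions of covering agree and the algorithm selects $z^*$.

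Outside these two events the prediction is $Y_t$. The error probability is thus at most $1/(T+1)+K2^{-T}\le2/T$. Averaging over $\nu$ and fixing $\phi$ completes the proof. \qed

\end{document}
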